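# Horizon-Uniform Convergence of the Gauss Pseudospectral Method for Coercive Turnpike Problems

Claude

*Autonomous unpublished manuscript*

**An error bound whose constants do not depend on the length $T$ of the time interval is proved for the Gauss pseudospectral method with one global polynomial of degree $N$. Convex control constraints and linear terminal constraints are allowed, and the Jacobian of the dynamics need not be small. The optimal control is assumed continuous. Smoothness, coercivity of the second variation, and solvability of the linearized constraints are assumed with constants independent of $T$. If the solution has the exponential turnpike property and $N$ exceeds a fixed multiple of $\sqrt T$, then the discrete problem has a local minimizer with sup-norm error $O(\sqrt T/N)$. For analytic data without control constraints, the error is $O(e^{-\gamma N/\sqrt T})$. An example shows that this exponent is optimal up to the value of $\gamma$.**

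## I. Introduction

In the Gauss pseudospectral method [1, 2], the state of a control problem is replaced by a polynomial of degree $N$, and the dynamics are imposed at the $N$ Legendre–Gauss points. For an unconstrained problem whose state and costate have $k+1\ge4$ continuous derivatives, Hou, Hager, and Rao [3] give the nodal error bound $O(N^{5/2-k})$. The bound was lowered to $O(N^{2-k})$ in Ref. 4. The strongest published result known to us is that of Hager, Liu, Mohapatra, Rao, and Wang [5], completed by the matrix estimates of Ref. 6. It allows convex control constraints and gives $O(N^{1/2-k})$ when the state and costate lie in $H^{k+1}$, $k\ge1$.

These theorems require the Hessians of the Hamiltonian and of the terminal cost to be positive definite. They also require the Jacobian $A$ of the dynamics to be small. On an interval of length $T$, the condition in Ref. 3 is $T|A(t)|\le1/2$, and that in Ref. 5 implies $T\|A(t)\|_\infty<1$. They are therefore results for short horizons. The remedy proposed in Ref. 3, and analyzed for Radau points in Ref. 7, is to use a number of subintervals proportional to $T$.

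On long horizons, optimal solutions often stay exponentially close to an equilibrium except in layers at the two endpoints. This is the turnpike property [8], and such problems are also called hypersensitive [9]. Stability estimates independent of the horizon are known for continuous-time optimality systems [10] and for given discrete-time systems [11]. It is also known that polynomials can resolve a layer of relative width $1/T$ with degree of order $\sqrt T$; see Ref. 12 for Galerkin methods. These facts do not imply convergence of collocation. When $N$ is of order $\sqrt T$, the central nodes are a distance of order $\sqrt T$ apart, far more than the time scale of the dynamics.

The aim of this paper is to show that the Gauss method is stable in this regime, with constants independent of both $N$ and $T$. Under the uniform assumptions of Section II, $O(\sqrt T\log(1/\varepsilon))$ points give accuracy $\varepsilon$ for a turnpike problem with analytic data and no control constraint. This order cannot be reduced in general. The smallness condition on $A$ is removed, positive definiteness is replaced by the usual second-order sufficient condition, and linear terminal constraints are admitted. Section II states the results, Section III proves them, and Section IV gives the lower bound and treats a standard hypersensitive problem.

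## II. Convergence Analysis

Let $T\ge1$, let $\mathcal U\subset\mathbb R^m$ be closed and convex, and let $E$ be an orthogonal projector on $\mathbb R^n$. The control problem is

$$
\begin{array}{ll}
\text{minimize}& C(x(T))+\displaystyle\int_0^TL(x(t),u(t))\,dt\\[2mm]
\text{subject to}& \dot x=f(x,u),\quad u(t)\in\mathcal U,\quad x(0)=x_0,\quad E(x(T)-x_f)=0.
\end{array}\tag{1}
$$

The terminal state is free if $E=0$ and fixed if $E=I$. Let $t_i$ and $\omega_i$, $1\le i\le N$, be the Gauss points and weights on $[0,T]$, and let $\mathcal P_N$ be the polynomials of degree at most $N$. The discrete problem, in the unknowns $X\in\mathcal P_N^n$ and $U=(U_1,\dots,U_N)$, is

$$
\begin{array}{ll}
\text{minimize}& J_N(X,U)=C(X(T))+\displaystyle\sum_{i=1}^N\omega_iL(X(t_i),U_i)\\[2mm]
\text{subject to}& \dot X(t_i)=f(X(t_i),U_i),\quad U_i\in\mathcal U,\quad 1\le i\le N,\\
&X(0)=x_0,\quad E(X(T)-x_f)=0.
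\end{array}\tag{2}
$$

Up to a shift in time, the setting of Ref. 3 is $T=2$, $L=0$, $E=0$, and $\mathcal U=\mathbb R^m$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The inner product and norm of $L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A subscript $N$ on a norm or a quadratic form means that integrals are replaced by the Gauss rule, so that $\|g\|_N^2=\sum_i\omega_i|g(t_i)|^2$. The norm $\|\cdot\|_\infty$ is the maximum over $[0,T]$ for a function and the maximum over the nodes for a nodal vector.

Put $H=L+\lambda^{\mathsf T}f$, and let $\mathcal N_{\mathcal U}$ denote the normal cone. Let $(x^*,u^*)$ be a local minimizer of (1), with $u^*$ continuous as in Ref. 5. We assume that there is a costate $\lambda^*$ satisfying

$$
\dot\lambda^*=-\nabla_xH^*,\qquad -\nabla_uH^*\in\mathcal N_{\mathcal U}(u^*),\qquad (I-E)\big(\lambda^*(T)-\nabla C(x^*(T))\big)=0,\tag{3}
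$$

where the star on $H$ denotes evaluation along $(x^*,u^*,\lambda^*)$. A *discrete costate* for a feasible pair $(X,U)$ is a polynomial $\Lambda\in\mathcal P_N^n$ such that $(X,U,\Lambda)$ satisfies (3), with the first two relations imposed only at the nodes.

Along the optimal solution, define

$$
A=\nabla_xf,\quad B=\nabla_uf,\quad Q=\nabla_{xx}H,\quad S=\nabla_{xu}H,\quad R=\nabla_{uu}H,\quad V=\nabla^2C(x^*(T)),
$$

$$
\mathcal Q(x,u)=x(T)^{\mathsf T}Vx(T)+\langle x,Qx\rangle+2\langle x,Su\rangle+\langle u,Ru\rangle .
$$

Set $z^*=(x^*,\lambda^*)$, $d(t)=\min\{t,T-t\}$, and $d_\ell(t)=(d(t)-\ell)_+$, where $s_+=\max\{s,0\}$. The assumptions involve positive constants $M,\rho,\alpha,\nu$.

**(A1)** $|\lambda^*(t)|\le M$. For each $t$, the first two derivatives of $f$ and $L$ exist, are bounded by $M$, and are $M$-Lipschitz on the ball of radius $\rho$ about $(x^*(t),u^*(t))$. The same holds for $C$ on the ball of radius $\rho$ about $x^*(T)$.

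**(A2)** $\mathcal Q(x,u)\ge\alpha(\|x\|^2+\|u\|^2)$ for all $(x,u)\in H^1\times L^2$ with $\dot x=Ax+Bu$, $x(0)=0$, and $Ex(T)=0$.

**(A3)** Let $\chi(t)=\min\{1,(\operatorname{dist}(u^*(t),\mathbb R^m\setminus\mathcal U)-\rho)_+\}$, with $\chi=1$ if $\mathcal U=\mathbb R^m$. For all $g\in L^2$ and $a,b\in\mathbb R^n$, there is $(x,v)\in H^1\times L^2$ with

$$
\dot x=Ax+\chi Bv+g,\quad x(0)=a,\quad Ex(T)=Eb,\quad \|x\|+\|v\|\le M(\|g\|+|a|+|b|).
$$

**(A4)** For some $\ell\in[1,T]$, we have $|\dot z^*(t)|\le Me^{-\nu d_\ell(t)}$ on $[0,T]$.

Assumption (A3) is a quantitative constraint qualification. Section IV derives it from stabilizability or controllability at the turnpike. The number $\ell$ is the width of the endpoint layers. The exponential turnpike property gives $\ell=1$, while for $\ell=T$ assumption (A4) is only a bound on $\dot z^*$.

Unless stated otherwise, a *constant* is a positive number depending only on $n,m,M,\rho,\alpha,\nu$. In particular, constants do not depend on $T$, $\ell$, or $N$. The letter $c$ denotes a generic constant. Finally, define

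$$
\|g\|_*=\|g\|_\infty+\|g\|_N+\|\dot g\|_N,\qquad
\delta_N=\min_{p\in\mathcal P_N^{2n}}\|z^*-p\|_*,\qquad
|g|_k=\big\|(t(T-t))^{k/2}g^{(k)}\big\|.
$$

**Theorem 1.** *Assume* (A1)–(A4). *There are constants $c_0,\delta_0,r,c$ with the following property. If $N\ge c_0\sqrt{\ell T}$ and $\delta_N\le\delta_0$, then* (2) *has a local minimizer $(X^N,U^N)$ with a discrete costate $\Lambda^N$ such that*

$$
\|X^N-x^*\|_*+\|\Lambda^N-\lambda^*\|_*+\|U^N-U^*\|_\infty\le c\,\delta_N,\tag{4}
$$

*where $U_i^*=u^*(t_i)$. It is the unique minimizer among the feasible pairs with $\|X-x^*\|_\infty+\|U-U^*\|_\infty\le r$.*

*Moreover, whenever $z^*\in H^{k+1}$, $k\ge1$, and $N\ge\max\{4k,\sqrt T\}$,*

$$
\delta_N\le c\,(4/N)^k\big(|z^*|_k+|\dot z^*|_k\big),\tag{5}
$$

*with an absolute constant $c$.*

**Theorem 2.** *Assume* (A1)–(A4), *and let $h=\sqrt{\ell T}/N\le1/4$.*

(i) *We have $\delta_N\le c\sqrt\ell\,h$.*

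(ii) *Suppose that $\mathcal U=\mathbb R^m$, and that $f$ and $L$ have continuous derivatives through order $k+1$, bounded by $M$, on the balls in* (A1). *Then $\delta_N\le c_k\sqrt\ell\,h^k$, where $c_k$ may also depend on $k$.*

(iii) *Suppose that $\mathcal U=\mathbb R^m$, and that $f$ and $L$ extend holomorphically, with modulus at most $M$, to the corresponding complex balls. Then $\delta_N\le c\sqrt\ell\,e^{-\gamma/h}$ for a constant $\gamma$.*

When $\ell=1$, part (i) makes the condition $\delta_N\le\delta_0$ automatic after $c_0$ is enlarged. For a turnpike problem satisfying the hypotheses of (iii), we thus have

$$
\|X^N-x^*\|_\infty+\|\Lambda^N-\lambda^*\|_\infty+\|U^N-U^*\|_\infty\le c\,e^{-\gamma N/\sqrt T}\qquad\text{for all }N\ge c_0\sqrt T.\tag{6}
$$

Without a turnpike, one takes $\ell=T$ in (iii), and $O(T\log(T/\varepsilon))$ points give accuracy $\varepsilon\le1/2$.

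To compare with Refs. 3–5, fix $T$ and take $E=0$. Then (A3), with $v=0$, and (A4) hold automatically for a large enough $M$. Pointwise positive definiteness of the Hessians implies (A2). In this special case, (4) and (5) give an error $O(N^{-k})$ for $z^*\in H^{k+1}$, with no restriction on the size of $A$.

## III. Details of the Analysis

As in Refs. 3 and 5, the discrete optimality conditions are solved by a contraction argument of the kind developed in Ref. 13. The polynomial form of the costate comes from Refs. 2 and 5, and the use of quadrature norms for the residuals comes from Ref. 5. The main new steps are Lemma 3, which controls the sup-norm uniformly in $T$, and Proposition 4, which shows that Gauss quadrature preserves coercivity once $N$ is a large multiple of $\sqrt{\ell T}$.

### A. Polynomial Estimates

Let $\tau=2t/T-1$, and let $\varphi_j(t)$ be the Legendre polynomial of degree $j$ evaluated at $\tau$. Thus $|\varphi_j|\le1$ and $\|\varphi_j\|^2=T/(2j+1)$. Let $\pi_j$ be the $L^2$ projection onto $\mathcal P_j$, and let $\mathcal Ig\in\mathcal P_{N-1}$ interpolate $g$ at the nodes. Since the Gauss rule is exact on $\mathcal P_{2N-1}$, we have $\langle g,g'\rangle_N=\langle\mathcal Ig,\mathcal Ig'\rangle$ and

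$$
\langle\dot\Lambda,X\rangle_N+\langle\Lambda,\dot X\rangle_N=\Lambda(T)^{\mathsf T}X(T)-\Lambda(0)^{\mathsf T}X(0),\qquad X,\Lambda\in\mathcal P_N^n.\tag{7}
$$

We use three known results, transplanted to $[0,T]$. With $g_j$ the Legendre component of $g$ of degree $j$, they are

$$
|g|_k^2=\sum_{j\ge k}\frac{(j+k)!}{(j-k)!}\,\|g_j\|^2,\qquad g\in H^k,\tag{8}
$$

$$
\|g-\mathcal Ig\|\le cN^{-1}|g|_1,\qquad g\in H^1,\tag{9}
$$

$$
\varphi_N(t)^2\le\frac{2}{\pi N\sqrt{1-\tau^2}}\le\frac1{2N}\sqrt{\frac T{d(t)}}.\tag{10}
$$

For (8) and (9), see Section 3.5 and Theorem 3.41 of Ref. 14. Both are invariant under rescaling of the interval, so the constant in (9) is absolute. Bernstein's inequality (10) is Theorem 7.3.3 of Ref. 15.

Define

$$
[y]^2=|y(0)|^2+|y(T)|^2+\|y\|^2+\|\dot y\|^2 ,
$$

and let $[y]_N$ be its discrete version. The quadrature norm $\|Y\|_N$ does not see the component of $Y\in\mathcal P_N^n$ along $\varphi_N$. The next lemma controls that component.

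**Lemma 3.** *Let $T\ge1$, $N\ge1$, $Y\in\mathcal P_N^n$, and $s>0$. Then*

$$
\|Y\|_\infty\le3[Y]_N,\qquad \|Y\|_{L^2(\{d\le s\})}\le\Big(1+\big(\sqrt{sT}/N\big)^{1/2}\Big)[Y]_N .
$$

*Proof.* Write $Y=\mathcal IY+a\varphi_N$ with $a\in\mathbb R^n$. The coefficient of $\varphi_N$ in $\tau\dot Y$ is $2Na/T$. Hence

$$
\|Y\|^2=\|Y\|_N^2+\frac{T|a|^2}{2N+1},\qquad
\langle Y,\tau\dot Y\rangle=\langle Y,\tau\dot Y\rangle_N+\frac{2N|a|^2}{2N+1}.
$$

Integration by parts gives $\langle Y,\tau\dot Y\rangle=\frac12(|Y(0)|^2+|Y(T)|^2)-\|Y\|^2/T$. Combining the three identities yields

$$
|a|^2=\tfrac12\big(|Y(0)|^2+|Y(T)|^2\big)-\tfrac1T\|Y\|_N^2-\langle Y,\tau\dot Y\rangle_N\le\tfrac12[Y]_N^2 .
$$

Each $t$ lies in a unit interval $\mathcal J\subset[0,T]$, and

$$
|Y(t)|\le\int_{\mathcal J}\big(|Y|+|\dot Y|\big)\le\|Y\|_N+|a|+\|\dot Y\|_N\le3[Y]_N.
$$

By (10), the integral of $\varphi_N^2$ over $\{d\le s\}$ is at most $2\sqrt{sT}/N$. The second bound follows from $Y=\mathcal IY+a\varphi_N$. ∎

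*Proof of* (5). Write $z=z^*$, $j_0=\lfloor N/2\rfloor$, and $\pi=\pi_{j_0}$. For $j>j_0$ and $k\le N/4$,

$$
\frac{(j+k)!}{(j-k)!}\ge j(j+1)(N/4)^{2k-2}.
$$

By (8), $|g-\pi g|_1\le(4/N)^{k-1}|g|_k$ and $\|g-\pi g\|\le(2/N)|g-\pi g|_1$. Applying (9) to $g-\pi g$, we obtain

$$
\|g-\pi g\|+\|g-\mathcal Ig\|\le c\,(4/N)^k|g|_k,\qquad g\in H^k.\tag{11}
$$

We need one polynomial that approximates both $z$ and $\dot z$ without losing a factor $T/N$. A mean of de la Vallée Poussin type does this. Let $\dot z=\sum_ia_i\varphi_i$ and $p_j(t)=z(0)+\int_0^t\pi_{j-1}\dot z$. Let $p\in\mathcal P_{N-1}^{2n}$ be the average of the $p_j$ over $j_0<j<N$. There are at least $N/4$ such indices, and

$$
\|\dot z-\dot p\|\le\|\dot z-\pi\dot z\|.
$$

Since $\int_0^t\varphi_i=\frac T2(\varphi_{i+1}-\varphi_{i-1})/(2i+1)$ for $i\ge1$, comparison of Legendre coefficients gives

$$
z-p_j=(z-\pi_jz)-\frac T2\left(\frac{a_j\varphi_{j-1}}{2j+1}+\frac{a_{j+1}\varphi_j}{2j+3}\right).
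$$

When this is averaged over $j$, each of the last two terms produces an orthogonal sum. Therefore

$$
\|z-p\|\le\|z-\pi z\|+c\,TN^{-2}\|\dot z-\pi\dot z\|,
$$

and $TN^{-2}\le1$. Because $p(0)=z(0)$, we have $\|z-p\|_\infty^2\le2\|z-p\|\,\|\dot z-\dot p\|$. Finally,

$$
\|z-p\|_N=\|\mathcal Iz-p\|\le\|\mathcal Iz-z\|+\|z-p\|,
$$

and likewise for $\dot z-\dot p$. Now (5) follows from (11) with $g=z$ and $g=\dot z$. ∎

### B. Discrete Coercivity

For $y\in H^1$ and $v\in L^2$, put $w=(\dot y,v)$ and $\zeta=(y,w)$. The variable $v$ may be absent. Consider the form

$$
\mathcal B(y,v)=y(0)^{\mathsf T}V_0y(0)+y(T)^{\mathsf T}V_1y(T)+\langle\zeta,G\zeta\rangle,
$$

where $V_0,V_1,G(t)$ are symmetric and $G$ is continuous. Suppose that, for some $\beta>0$,

$$
\mathcal B(y,v)\ge\beta\big([y]^2+\|v\|^2\big)\quad\text{for all }(y,v)\in H^1\times L^2.\tag{12}
$$

Then the Legendre condition holds: the diagonal block of $G(t)$ belonging to $w$ is at least $\beta I$. To see this, take $y(0)=0$, let $w=\epsilon^{-1/2}w_0$ on an interval of length $\epsilon$ containing $t$ and $w=0$ elsewhere, and let $\epsilon\to0$.

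**Proposition 4.** *Suppose that* (12) *holds, that $|V_0|,|V_1|,|G(t)|\le K$, and that $G$ is Lipschitz with $|\dot G|\le Ke^{-\nu d_\ell}$ almost everywhere. There is $c_0$, depending only on $K,\beta,\nu$, such that for $N\ge c_0\sqrt{\ell T}$,*

$$
\mathcal B_N(Y,W)\ge\tfrac\beta8\big([Y]_N^2+\|W\|_N^2\big)
$$

*for all $Y\in\mathcal P_N^n$ and all nodal vectors $W$.*

*Proof.* In this proof, $c$ depends only on $K,\beta,\nu$. For symmetric matrices $P$ and $P'$, define the symmetric matrix $\Gamma(P,P')$ by

$$
\zeta^{\mathsf T}\Gamma(P,P')\zeta=y^{\mathsf T}P'y+2y^{\mathsf T}P\Pi w,
$$

where $\Pi$ selects the first component of $w$. The map $\Gamma$ is linear, and $\zeta^{\mathsf T}\Gamma(P,\dot P)\zeta=\frac d{dt}(y^{\mathsf T}Py)$ along a trajectory.

*Step 1: a pointwise inequality.* This step is the classical Riccati argument (compare Ref. 16), with bounds independent of $T$. Let $V_j'=V_j-\frac\beta2I$ and $G'=G-\frac\beta2I$. Partition $G'$ into blocks $G_{11},G_{12},G_{22}$ according to $\zeta=(y,w)$, so that $G_{22}\ge\frac\beta2I$. Solve

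$$
\dot P=(G_{12}+P\Pi)G_{22}^{-1}(G_{12}+P\Pi)^{\mathsf T}-G_{11},\qquad P(T)=V_1',
$$

backward in time. On any interval $[s,T]$ where $P$ exists,

$$
\zeta^{\mathsf T}\big(G'+\Gamma(P,\dot P)\big)\zeta=\big|G_{22}^{1/2}w+G_{22}^{-1/2}(G_{12}+P\Pi)^{\mathsf T}y\big|^2 .
$$

Integration gives

$$
\xi^{\mathsf T}P(s)\xi=\min\Big\{y(T)^{\mathsf T}V_1'y(T)+\int_s^T\zeta^{\mathsf T}G'\zeta\,dt:\ y(s)=\xi\Big\}.
$$

The trial pair $y(t)=(1-|t-s|)_+\xi$, $v=0$ shows that $P(s)\le cI$. Next extend the minimizing pair to $[0,s]$ by the same formula. Applying (12) to the extension gives $P(s)\ge-cI$.

Hence $P$ cannot blow up, and it exists on $[0,T]$. The Riccati equation then gives $|P|+|\dot P|+|\ddot P|\le c$ almost everywhere. Applying (12) to the minimizer for $s=0$ gives $V_0'+P(0)\ge0$. Altogether,

$$
G+\Gamma(P,\dot P)\ge\tfrac\beta2I,\qquad V_0+P(0)\ge\tfrac\beta2I,\qquad V_1-P(T)=\tfrac\beta2I.\tag{13}
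$$

*Step 2: making $P$ constant outside the layers.* We find $q\ge1$, depending only on $K,\beta,\nu$, and a symmetric function $\hat P=\bar P+\Phi$ with the following properties. The matrix $\bar P$ is independent of $t$, the function $\Phi$ vanishes where $d>\ell+2q$, and

$$
|\Phi|+|\dot\Phi|+|\ddot\Phi|\le c,\qquad \hat P=P\ \text{ at }0\text{ and }T,\qquad G+\Gamma(\hat P,\dot\Phi)\ge\tfrac\beta4I.\tag{14}
$$

If $T<2\ell+4q$, take $\bar P=0$ and $\Phi=P$. Otherwise, let $\bar P$ be the mean of $P$ over $[\ell+q,\ell+2q]$. The mean of $\dot P$ over that interval has norm at most $c/q$. The oscillation of $G$ on $\{d\ge\ell+q\}$ is at most $2Ke^{-\nu q}/\nu\le c/q$. Averaging the first inequality of (13) therefore gives

$$
G(t)+\Gamma(\bar P,0)\ge(\beta/2-c/q)I\qquad\text{when }d(t)\ge\ell+q.
$$

Fix a smooth $\eta_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\eta=\eta_0((d-\ell)/q)$ and $\Phi=\eta(P-\bar P)$. Then

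$$
G+\Gamma(\hat P,\dot\Phi)=\eta\big(G+\Gamma(P,\dot P)\big)+(1-\eta)\big(G+\Gamma(\bar P,0)\big)+\Gamma\big(0,\dot\eta(P-\bar P)\big).
$$

This is at least $(\beta/2-c/q)I$, with $c$ independent of $q$. A sufficiently large $q$ gives (14).

*Step 3: the quadrature error.* Let $h=\sqrt{\ell T}/N\le1$, and define

$$
\Delta=\sum_{i=1}^N\omega_i\,\frac d{dt}\big(Y^{\mathsf T}\hat PY\big)(t_i)-\big(Y^{\mathsf T}\hat PY\big)\Big|_0^T .
$$

By (7), $\bar P$ contributes nothing to $\Delta$. Let $s=\ell+2q+1\le c\ell$ and $\vartheta=\min\{1,(s-d)_+\}$. Since $\vartheta=1$ on the support of $\Phi$,

$$
\Delta=2\big\langle\dot Y,\mathcal I(\Phi Y)-\Phi Y\big\rangle+\big\langle\mathcal I(\vartheta Y),\mathcal I(\dot\Phi Y)\big\rangle-\big\langle\vartheta Y,\dot\Phi Y\big\rangle .
$$

Let $g$ be any of $\Phi Y$, $\dot\Phi Y$, $\vartheta Y$. It is supported in $\{d\le s\}$, so Lemma 3 gives $\|g\|+\|\dot g\|\le c[Y]_N$. On that set $t(T-t)\le sT$, so (9) gives $\|g-\mathcal Ig\|\le ch[Y]_N$. It follows that $|\Delta|\le ch[Y]_N^2$.

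With $\zeta=(Y,\dot Y,W)$ at the nodes,

$$
\begin{aligned}
\mathcal B_N(Y,W)+\Delta={}&Y(0)^{\mathsf T}(V_0+P(0))Y(0)+Y(T)^{\mathsf T}(V_1-P(T))Y(T)\\
&+\big\langle\zeta,(G+\Gamma(\hat P,\dot\Phi))\zeta\big\rangle_N .
\end{aligned}
$$

By (13) and (14), the right side is at least $\frac\beta4([Y]_N^2+\|W\|_N^2)$. The result follows when $ch\le\beta/8$. ∎

We apply Proposition 4 once to the state and once to the costate.

**Lemma 5.** *Assume* (A1)–(A4). *There are constants $\beta,\kappa,c_0$ such that $R(t)\ge\beta I$ and, for $N\ge c_0\sqrt{\ell T}$, all $X,\Lambda\in\mathcal P_N^n$ and all $U$ satisfy*

$$
\mathcal Q_N(X,U)+\kappa\big(\|\dot X-AX-BU\|_N^2+|X(0)|^2+|EX(T)|^2\big)\ge\tfrac\beta8\big([X]_N^2+\|U\|_N^2\big),\tag{15}
$$

$$
\|\dot\Lambda+A^{\mathsf T}\Lambda\|_N^2+\|\chi B^{\mathsf T}\Lambda\|_N^2+|(I-E)\Lambda(T)|^2\ge\tfrac\beta8[\Lambda]_N^2.\tag{16}
$$

*In addition, $\dot z^*$ is Lipschitz and $|\ddot z^*|\le ce^{-\nu d_\ell}$ almost everywhere.*

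*Proof.* We first prove the continuous versions of (15) and (16), with $\beta$ in place of $\beta/8$. Terminal values are bounded by means of $|y(T)|^2\le|y(0)|^2+2\|y\|\|\dot y\|$.

Given $(x,u)\in H^1\times L^2$, put

$$
g=\dot x-Ax-Bu,\qquad \varrho^2=\|g\|^2+|x(0)|^2+|Ex(T)|^2.
$$

Apply (A3) to the data $(g,x(0),Ex(T))$. This gives a pair $(x',u')$, with $u'=\chi v$, such that $[x']+\|u'\|\le c\varrho$. The difference $(x'',u'')=(x-x',u-u')$ is admissible in (A2), so

$$
\mathcal Q(x'',u'')\ge\alpha'\big([x'']^2+\|u''\|^2\big)
$$

for a constant $\alpha'$. Expanding $\mathcal Q$ and using Young's inequality, we get

$$
\mathcal Q(x,u)\ge\tfrac{\alpha'}4\big([x]^2+\|u\|^2\big)-c\varrho^2.
$$

This is the continuous version of (15).

Given $\lambda\in H^1$, apply (A3) with $g=\lambda$, $a=\lambda(0)$, and $b=-E\lambda(T)$. Integrating the derivative of $\lambda^{\mathsf T}x$ gives

$$
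\begin{aligned}
D^2&:=\|\lambda\|^2+|\lambda(0)|^2+|E\lambda(T)|^2\\
&\phantom{:}=x(T)^{\mathsf T}(I-E)\lambda(T)-\langle\dot\lambda+A^{\mathsf T}\lambda,x\rangle-\langle\chi B^{\mathsf T}\lambda,v\rangle .
\end{aligned}
$$

Since $[x]+\|v\|\le cD$, it follows that

$$
D\le c\big(\|\dot\lambda+A^{\mathsf T}\lambda\|+\|\chi B^{\mathsf T}\lambda\|+|(I-E)\lambda(T)|\big).
$$

The same bound then holds for $\|\dot\lambda\|$ and $|\lambda(T)|$. This is the continuous version of (16).

The Legendre condition for the first form, applied to $w=(B(t)v,v)$, gives $R(t)\ge\beta I$. Monotonicity of the normal cone in (3) gives

$$
\big(\nabla_uH^*(t)-\nabla_uH^*(s)\big)^{\mathsf T}\big(u^*(t)-u^*(s)\big)\le0 .
$$

Since $u^*$ is uniformly continuous and $R\ge\beta I$, this implies $|u^*(t)-u^*(s)|\le c|z^*(t)-z^*(s)|$ whenever $|t-s|$ is small. Thus $u^*$ is Lipschitz, with $|\dot u^*|\le c|\dot z^*|$ almost everywhere.

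By (A1) and (A4), the functions $A,B,Q,S,R,\chi,\dot z^*$ are therefore bounded and Lipschitz, with derivatives at most $ce^{-\nu d_\ell}$. Proposition 4 applies to both forms and gives (15) and (16). ∎

For fixed $T$ and $E=0$, inequality (15) is the discrete coercivity property whose validity is raised as an open problem in Section 1 of Ref. 5.

### C. The Linearized Optimality Conditions

Let $\mathcal U_i=\mathbb R^m$ if $\chi(t_i)>0$, and let $\mathcal U_i=\mathcal U$ otherwise. Given nodal vectors $y_1,y_2,y_3$ and vectors $y_4,y_5\in\mathbb R^n$, consider the following system for $\theta=(X,U,\Lambda)$, with $X,\Lambda\in\mathcal P_N^n$. Its first three lines are imposed at each node $t_i$:

$$
\begin{gathered}
\dot X=AX+BU+y_1,\\
\dot\Lambda=-A^{\mathsf T}\Lambda-QX-SU-y_2,\\
-\big(\nabla_uH^*+B^{\mathsf T}\Lambda+S^{\mathsf T}X+RU+y_3\big)\in\mathcal N_{\mathcal U_i}(U_i^*+U_i),\\
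X(0)=y_4,\qquad EX(T)=Ey_5,\qquad(I-E)\big(\Lambda(T)-VX(T)-y_5\big)=0.
\end{gathered}\tag{17}
$$

We use the norms

$$
\begin{aligned}
\|\theta\|_{\mathcal X}&=[X]_N+[\Lambda]_N+\|U\|_N+\|U\|_\infty,\\
\|y\|_{\mathcal Y}&=\|y_1\|_N+\|y_2\|_N+\|y_3\|_N+\|y_3\|_\infty+|y_4|+|y_5|.
\end{aligned}
$$

**Lemma 6.** *Assume* (A1)–(A4) *and $N\ge c_0\sqrt{\ell T}$. For every $y$, system* (17) *has a unique solution $\mathcal S(y)$. Moreover, $\mathcal S(0)=0$ and $\|\mathcal S(y)-\mathcal S(y')\|_{\mathcal X}\le c\|y-y'\|_{\mathcal Y}$.*

*Proof.* Consider the map

$$
(X,U)\mapsto\big((\dot X-AX-BU)(t_i)_{1\le i\le N},\ X(0),\ EX(T)\big),
$$

restricted to those $U$ that vanish at the nodes where $\chi=0$. We claim that it is onto $\mathbb R^{nN}\times\mathbb R^n\times\operatorname{range}E$. Suppose that nodal values $\Lambda_i$ and vectors $\mu_0$ and $\mu_T=E\mu_T$ satisfy

$$
\langle\Lambda,\dot X-AX-BU\rangle_N+\mu_0^{\mathsf T}X(0)-\mu_T^{\mathsf T}X(T)=0
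$$

for all such $(X,U)$. Extend the $\Lambda_i$ to $\Lambda\in\mathcal P_N^n$ by setting $\Lambda(T)=\mu_T$. The values $X(0),X(t_1),\dots,X(t_N)$ are arbitrary. Hence (7) shows that $\mu_0=\Lambda(0)$ and that the left side of (16) vanishes. Thus $\Lambda=0$, which proves the claim.

Now minimize

$$
\tfrac12\mathcal Q_N(X,U)+\langle y_2,X\rangle_N+\langle\nabla_uH^*+y_3,U\rangle_N+y_5^{\mathsf T}X(T)
$$

subject to the first line of (17), $X(0)=y_4$, $EX(T)=Ey_5$, and $U_i^*+U_i\in\mathcal U_i$. By the claim, this problem is feasible and satisfies Robinson's constraint qualification. By (15), its objective is strongly convex on the feasible set. A minimizer and multipliers therefore exist.

Write the multipliers for $(AX+BU+y_1-\dot X)(t_i)=0$ as $\omega_i\Lambda_i$, and the terminal multiplier as $\mu_T=E\mu_T$. Extend the $\Lambda_i$ to a polynomial by setting $\Lambda(T)=VX(T)+y_5+\mu_T$. By (7), the optimality conditions give (17).

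Next let $(X,U,\Lambda)$ be the difference of two solutions, and let $y$ be the difference of their data. Put $D=[X]_N+\|U\|_N$. Monotonicity of the normal cone gives, at every node,

$$
U^{\mathsf T}\big(B^{\mathsf T}\Lambda+S^{\mathsf T}X+RU+y_3\big)\le0,\tag{18}
$$

and the expression in parentheses vanishes where $\chi>0$. Hence (16) yields

$$
[\Lambda]_N\le c\,(D+\|y\|_{\mathcal Y}).\tag{19}
$$

The vector $\mu=\Lambda(T)-VX(T)-y_5$ lies in the range of $E$, so $\mu^{\mathsf T}X(T)=\mu^{\mathsf T}y_5$. Insert the first two lines of (17) in (7) and use (18). The result is

$$
\mathcal Q_N(X,U)\le\langle\Lambda,y_1\rangle_N-\langle y_2,X\rangle_N-\langle y_3,U\rangle_N+\Lambda(0)^{\mathsf T}y_4-y_5^{\mathsf T}(X(T)+\mu).
$$

With (15) and (19), this gives $D^2\le c\|y\|_{\mathcal Y}(D+\|y\|_{\mathcal Y})$. Thus $D+[\Lambda]_N\le c\|y\|_{\mathcal Y}$. Finally, (18), the bound $R\ge\beta I$, and Lemma 3 give

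$$
\|U\|_\infty\le c\big(\|\Lambda\|_\infty+\|X\|_\infty+\|y_3\|_\infty\big)\le c\|y\|_{\mathcal Y}.
$$

This proves uniqueness and the Lipschitz bound. By (3), $\theta=0$ solves (17) when $y=0$. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1.* Estimate (5) was proved in Section III.A. Let $p=(p_x,p_\lambda)$ attain $\delta_N$. We seek the discrete solution in the form $(p_x+X,\,U^*+U,\,p_\lambda+\Lambda)$. With $f$ and $H$ evaluated at this point, define $y(\theta)$ by

$$
\begin{aligned}
y_1&=f-\dot p_x-AX-BU,\\
y_2&=\nabla_xH+\dot p_\lambda-A^{\mathsf T}\Lambda-QX-SU,\\
y_3&=\nabla_uH-\nabla_uH^*-B^{\mathsf T}\Lambda-S^{\mathsf T}X-RU,\\
y_4&=x_0-p_x(0),\\
y_5&=E(x_f-p_x(T))+(I-E)\big(\nabla C(p_x(T)+X(T))-p_\lambda(T)-VX(T)\big).
\end{aligned}
$$

The equation $\theta=\mathcal S(y(\theta))$ states exactly that the constraints of (2) and the discrete form of (3) hold, with $\mathcal U_i$ in place of $\mathcal U$.

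For $\delta_N\le\rho$, conditions (3) and (A1) give $\|y(0)\|_{\mathcal Y}\le c\delta_N$. By Lemma 3, $\|\theta\|_{\mathcal X}$ controls the sup-norm of every component of $\theta$. At each node, $y_1,y_2,y_3$ depend only on the value of $\theta$ at that node, and $y_5$ depends only on $X(T)$. For small $r_1$ and $\delta_N$, the derivatives of these functions are at most $c(r_1+\delta_N)$ on the ball $\|\theta\|_{\mathcal X}\le r_1$, by (A1). On that ball, therefore,

$$
\|y(\theta)-y(\theta')\|_{\mathcal Y}\le c\,(r_1+\delta_N)\|\theta-\theta'\|_{\mathcal X}.
$$

Choose $r_1$ and then $\delta_0$ small. By Lemma 6, the map $\theta\mapsto\mathcal S(y(\theta))$ sends the ball into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $\|\theta\|_{\mathcal X}\le c\delta_N$. The corresponding triple $(X^N,U^N,\Lambda^N)$ satisfies (4), by Lemma 3.

If $c\delta_0<\rho$, then $U_i^N$ is interior to $\mathcal U$ whenever $\chi(t_i)>0$. Hence $(X^N,U^N)$ is feasible for (2), and $\Lambda^N$ is a discrete costate.

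It remains to prove minimality. Let $r\le\rho$ be a small constant, and reduce $\delta_0$ so that the right side of (4) is at most $r/2$. Let $(X,U)$ be feasible and within distance $r$ of $(x^*,U^*)$, as in the statement. Put

$$
(\xi,v)=(X-X^N,U-U^N),\qquad D^2=[\xi]_N^2+\|v\|_N^2.
$$

Then $\xi(0)=0$, $E\xi(T)=0$, and $\|\dot\xi-A\xi-Bv\|_N\le crD$. On the feasible set,

$$
J_N(X,U)=C(X(T))+\sum_i\omega_iH\big(X(t_i),U_i,\Lambda^N(t_i)\big)-\langle\Lambda^N,\dot X\rangle_N .
$$

Expand the right side about $(X^N,U^N)$. By (7) and the discrete costate conditions, the linear term is $\langle\nabla_uH,v\rangle_N\ge0$. By (A1) and (15),

$$
J_N(X,U)-J_N(X^N,U^N)\ge\tfrac12\mathcal Q_N(\xi,v)-crD^2\ge\big(\tfrac\beta{16}-cr\big)D^2 .
$$

For small $r$, this is positive unless $(\xi,v)=0$. ∎

*Proof of Theorem 2.* The condition $h\le1/4$ implies $N\ge\max\{4,\sqrt T\}$. We use the elementary bounds

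$$
t(T-t)\le\ell T\,(1+d_\ell(t)),\qquad\int_0^T(1+d_\ell)^ke^{-\nu d_\ell}\,dt\le c_k\ell.\tag{20}
$$

(i) By (A4), Lemma 5, and (20), we have $|z^*|_1+|\dot z^*|_1\le c\sqrt\ell\,\sqrt{\ell T}$. Apply (5) with $k=1$.

(ii) Since $R\ge\beta I$, the equation $\nabla_uH=0$ determines $u$ as a $C^k$ function of $z$ near each point $(z^*(t),u^*(t))$. Because $u^*$ is continuous, $z^*$ locally solves an equation $\dot z=F(z)$ with $F\in C^k$. The derivatives of $F$ at $z^*(t)$ through order $k$ are bounded by $c_k$.

Every term obtained by differentiating this equation contains a factor $\dot z^*$. Thus $|(z^*)^{(j)}|\le c_k|\dot z^*|$ for $1\le j\le k+1$. By (20),

$$
|z^*|_k+|\dot z^*|_k\le c_k\sqrt\ell\,(\ell T)^{k/2}.
$$

If $N\ge4k$, apply (5). Otherwise $h>1/(4k)$, and the claim follows from (i).

(iii) By the holomorphic implicit function theorem and Cauchy's estimates, there are constants $\rho'$ and $K$ such that $F$ is holomorphic and $K$-Lipschitz on the complex ball of radius $\rho'$ about $z^*(t)$. Picard iteration continues $z^*$ from $t$ to the complex disk of radius $\varrho$, provided that $|\dot z^*(t)|\varrho e^{K\varrho}<\rho'$. On that disk, the derivative of the continuation is at most $|\dot z^*(t)|e^{K\varrho}$.

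By (A4), we may take $\varrho=\sigma(1+d_\ell(t))$, where $\sigma\le\min\{1,\nu/(2K)\}$ is a small constant. Cauchy's estimate then gives

$$
|(z^*)^{(j+1)}(t)|\le c\,j!\,\sigma^{-j}(1+d_\ell(t))^{-j}e^{-\nu d_\ell(t)/2},\qquad j\ge0.
$$

Use this for $j=k-1$ and $j=k$, together with (20). The remaining power of $1+d_\ell$ in the integrands is $k-2j\le1$. Hence

$$
|z^*|_k+|\dot z^*|_k\le c\sqrt\ell\,\big(k\sqrt{\ell T}/\sigma\big)^k,
$$

with $c$ independent of $k$. By (5), $\delta_N\le c\sqrt\ell\,(4kh/\sigma)^k$ for $1\le k\le N/4$.

Take $\gamma=\sigma/(4e)$ and $k=\lfloor\gamma/h\rfloor$, which is at most $N/4$. If $k\ge1$, then $\delta_N\le c\sqrt\ell\,e^{-k}\le c\sqrt\ell\,e^{1-\gamma/h}$. If $k=0$, the claim follows from (i). ∎

## IV. Examples

### A. Stabilizable Turnpikes

Fix the set $\mathcal U$ and data $f,L,C$ of class $C^3$, and let $T$ vary. Suppose that $(x^*,u^*,\lambda^*)(t)$ is within a fixed multiple of $e^{-\nu d(t)}$ of an equilibrium $(\bar x,\bar u,\bar\lambda)$ of the state and costate equations, with $\bar u$ interior to $\mathcal U$. Theorem 1 of Ref. 8 gives sufficient conditions for this when $\mathcal U=\mathbb R^m$. Then (A1) and (A4) hold uniformly in $T$, with $\ell=1$.

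Let $\bar A$ and $\bar B$ be the Jacobians of $f$ at the equilibrium. For small $\rho$, the function $\chi$ is bounded away from zero on $\{d\ge d_0\}$, for some $d_0$ independent of $T$.

If $E=0$ and $(\bar A,\bar B)$ is stabilizable, then (A3) also holds uniformly. Choose a gain $K$ for which $\bar A+\bar BK$ is Hurwitz. Use $\chi v=Kx$ where $d\ge d_0$, and $v=0$ elsewhere. The closed-loop matrix differs from $\bar A+\bar BK$ by a function whose $L^1$ norm is bounded independently of $T$. By Gronwall's inequality, its transition matrix decays exponentially, uniformly in $T$. Young's convolution inequality then gives (A3).

If $(\bar A,\bar B)$ is controllable, then (A3) holds uniformly for any $E$ and all large $T$. For a large fixed $d_1\ge d_0$, the controllability Gramian of $(A,B)$ on $[T-d_1-1,T-d_1]$ is close to that of $(\bar A,\bar B)$, and so is uniformly invertible. An additional control supported in this interval corrects the terminal value at bounded cost.

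In both cases, only the coercivity condition (A2) remains to be checked.

### B. Sharpness of the Exponent

Take $n=m=1$, $\mathcal U=\mathbb R$, $E=0$, $x_0=1$, and

$$
f=u,\qquad L=\tfrac12\big(u^2+(x+x^2)^2\big),\qquad C=\tfrac12x^2+\tfrac13x^3.\tag{21}
$$

The cost equals $C(1)+\frac12\int_0^T(u+x+x^2)^2dt$. Hence the solution is

$$
x^*(t)=\frac1{2e^t-1}=\sum_{j\ge1}2^{-j}e^{-jt},\qquad\lambda^*=-u^*=x^*+(x^*)^2 .
$$

Here $Q\ge1$, $V\ge1$, $R=1$, and $S=0$, which gives (A2). Assumption (A3) holds with

$$
x(t)=a(1-t)_++b(1-T+t)_+,\qquad v=\dot x-Ax-g.\tag{22}
$$

The formula for $x^*$ gives (A1) and (A4), with $\ell=1$, uniformly for $T\ge1$. Thus (6) applies. No polynomial does better, apart from the constants.

**Proposition 7.** *For problem* (21), *all $T\ge1$, all $N\ge1$, and every $p\in\mathcal P_N$,*

$$
\|p-x^*\|_\infty\ge\tfrac1{16}\,e^{-23N/\sqrt T}.
$$

*Proof.* Let $\varepsilon=\|p-x^*\|_\infty$. We may assume that $\varepsilon\le1$, so that $\|p\|_\infty\le2$. Put $k=\lceil11N/\sqrt T\rceil$, and let $\Delta^k$ denote the $k$th forward difference at $0$ with step $1/k$. Keeping only the term $j=k$ gives

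$$
|\Delta^kx^*|=\sum_{j\ge1}2^{-j}(1-e^{-j/k})^k\ge4^{-k}.
$$

V. Markov's inequality [17] bounds the $k$th derivative of a polynomial of degree $N$ on $[-1,1]$ by $\prod_{i=0}^{k-1}(N^2-i^2)/(2i+1)$ times its sup-norm. On $[0,T]$ it implies $\|p^{(k)}\|_\infty\le(2N^2/T)^k\|p\|_\infty/k!$. Since $k!\ge(k/e)^k$,

$$
|\Delta^kp|\le k^{-k}\|p^{(k)}\|_\infty\le2\left(\frac{2eN^2}{Tk^2}\right)^k\le2\cdot16^{-k}.
$$

Therefore $2^k\varepsilon\ge|\Delta^k(x^*-p)|\ge\frac124^{-k}$, and so $\varepsilon\ge\frac128^{-k}$. The claim follows from $k\le1+11N/\sqrt T$ and $11\ln8<23$. ∎

For this problem, the number of Gauss points needed to approximate the state within a small $\varepsilon$ on all of $[0,T]$ lies between two constant multiples of $\sqrt T\log(1/\varepsilon)$.

### C. A Hypersensitive Problem

The following test problem is due to Rao and Mease [9]:

$$
\text{minimize }\ \tfrac12\int_0^T(x^2+u^2)\,dt\quad\text{subject to}\quad\dot x=-x^3+u,\quad x(0)=1,\quad x(T)=\tfrac32 .
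$$

After $u$ is eliminated, the cost differs by a fixed number from the strictly convex functional $\frac12\int_0^T(\dot x^2+x^2+x^6)\,dt$. Its unique minimizer solves $\ddot x=x+3x^5$, and $\lambda^*=-u^*=-\dot x^*-(x^*)^3$. The maximum principle for this equation gives

$$
0\le x^*(t)\le\tfrac32\big(e^{-t}+e^{t-T}\big).
$$

The equation then bounds $\ddot x^*$ by a fixed multiple of $e^{-d(t)}$, and Taylor's formula on unit intervals does the same for $\dot x^*$. So (A1) and (A4) hold uniformly, with $\ell=1$. Formula (22) gives (A3).

For a variation with $\xi(0)=\xi(T)=0$ and $v=\dot\xi+3(x^*)^2\xi$, integration by parts gives

$$
\mathcal Q(\xi,v)=\int_0^T\big((1-6\lambda^*x^*)\xi^2+v^2\big)\,dt=\int_0^T\big(\dot\xi^2+(1+15(x^*)^4)\xi^2\big)\,dt .
$$

Thus (A2) holds uniformly, and (6) is valid for every $T\ge1$.

This problem lies outside Refs. 3–5 for three reasons. It has a terminal constraint, its Jacobian satisfies $T|A(0)|=3T$, and its Hamiltonian is not convex along the solution when $T$ is large. For the last point, note that $\dot x^2-x^2-x^6$ is conserved along $x^*$, and its value at $T/2$ tends to zero as $T\to\infty$. Since $x^*$ is convex, $\dot x^*(0)\to-\sqrt2$. Hence $Q(0)\to7-6\sqrt2<0$.

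## V. Conclusions

For a continuous optimal control, and under (A1)–(A4), the error of the Gauss pseudospectral method is bounded by a constant times the best approximation error $\delta_N$, once $N\ge c_0\sqrt{\ell T}$ and $\delta_N$ is small. If the assumptions hold uniformly in the horizon, then so does the bound. For turnpike problems the error is $O(\sqrt T/N)$ even with control constraints. It is $O(e^{-\gamma N/\sqrt T})$ for analytic data without control constraints, and this exponent is optimal up to the value of $\gamma$.

The results concern local minimizers near the given solution. The lower bound applies to a single global polynomial, not to piecewise polynomial schemes, and no claim is made that the dependence on $\ell$ is sharp.

## References

1. Benson, D. A., Huntington, G. T., Thorvaldsen, T. P., and Rao, A. V., "Direct Trajectory Optimization and Costate Estimation via an Orthogonal Collocation Method," *Journal of Guidance, Control, and Dynamics*, Vol. 29, No. 6, 2006, pp. 1435–1440.
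2. Garg, D., Patterson, M. A., Hager, W. W., Rao, A. V., Benson, D. A., and Huntington, G. T., "A Unified Framework for the Numerical Solution of Optimal Control Problems Using Pseudospectral Methods," *Automatica*, Vol. 46, No. 11, 2010, pp. 1843–1851.
3. Hou, H., Hager, W. W., and Rao, A. V., "Convergence of a Gauss Pseudospectral Method for Optimal Control," *AIAA Guidance, Navigation, and Control Conference*, 2012.
4. Hager, W. W., Hou, H., and Rao, A. V., "Convergence Rate for a Gauss Collocation Method Applied to Unconstrained Optimal Control," *Journal of Optimization Theory and Applications*, Vol. 169, No. 3, 2016, pp. 801–824.
5. Hager, W. W., Liu, J., Mohapatra, S., Rao, A. V., and Wang, X.-S., "Convergence Rate for a Gauss Collocation Method Applied to Constrained Optimal Control," *SIAM Journal on Control and Optimization*, Vol. 56, No. 2, 2018, pp. 1386–1411.
6. Chen, W., Du, W., Hager, W. W., and Yang, L., "Bounds for Integration Matrices That Arise in Gauss and Radau Collocation," *Computational Optimization and Applications*, Vol. 74, No. 1, 2019, pp. 259–273.
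7. Hager, W. W., Hou, H., Mohapatra, S., Rao, A. V., and Wang, X.-S., "Convergence Rate for a Radau hp Collocation Method Applied to Constrained Optimal Control," *Computational Optimization and Applications*, Vol. 74, No. 1, 2019, pp. 275–314.
8. Trélat, E. and Zuazua, E., "The Turnpike Property in Finite-Dimensional Nonlinear Optimal Control," *Journal of Differential Equations*, Vol. 258, No. 1, 2015, pp. 81–114.
9. Rao, A. V. and Mease, K. D., "Eigenvector Approximate Dichotomic Basis Method for Solving Hyper-Sensitive Optimal Control Problems," *Optimal Control Applications and Methods*, Vol. 21, No. 1, 2000, pp. 1–19.
10. Breiten, T. and Pfeiffer, L., "On the Turnpike Property and the Receding-Horizon Method for Linear-Quadratic Optimal Control Problems," *SIAM Journal on Control and Optimization*, Vol. 58, No. 2, 2020, pp. 1077–1102.
11. Huang, P. C. and Song, Z., "Horizon-Uniform Sensitivity and Decay of Terminal Reward Perturbations in Discrete-Time Pontryagin Systems," arXiv:2606.17762, 2026.
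12. Schwab, C. and Suri, M., "The p and hp Versions of the Finite Element Method for Problems with Boundary Layers," *Mathematics of Computation*, Vol. 65, No. 216, 1996, pp. 1403–1429.
13. Dontchev, A. L., Hager, W. W., and Veliov, V. M., "Second-Order Runge–Kutta Approximations in Control Constrained Optimal Control," *SIAM Journal on Numerical Analysis*, Vol. 38, No. 1, 2000, pp. 202–226.
14. Shen, J., Tang, T., and Wang, L.-L., *Spectral Methods: Algorithms, Analysis and Applications*, Springer, Berlin, 2011.
15. Szegő, G., *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.
16. Willems, J. C., "Least Squares Stationary Optimal Control and the Algebraic Riccati Equation," *IEEE Transactions on Automatic Control*, Vol. 16, No. 6, 1971, pp. 621–634.
17. Borwein, P. and Erdélyi, T., *Polynomials and Polynomial Inequalities*, Springer, New York, 1995, Sec. 5.2.
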